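\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A short proof of the tail asymptotics for the two-fold Pearson test and the Bessel process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof of Savelov's asymptotic formula for the significance level of the sequential two-fold chi-squared test. The ratio of the level to its asymptotic value is written exactly as a mean over three independent gamma variables and is then bounded directly. The relative error improves from $O(x^{-1}\ln x)$ to $O(x^{-1})$. The formulas in terms of the marginal levels and for the Bessel process follow.
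\end{abstract}

\section{Introduction}

Suppose that a hypothesis $H$ assigns probabilities $p_1,\dots,p_N>0$ to the $N$ outcomes of a sequence of independent trials. Let $\nu_j(n)$ count the occurrences of outcome $j$ up to time $n$, and let
\[
X(n)=\sum_{j=1}^N\frac{(\nu_j(n)-np_j)^2}{np_j}
\]
be the Pearson statistic. The two-fold test of Zakharov, Sarmanov and Sevast'yanov \cite{ZSS} looks at two sample sizes $n_1<n_2$ and rejects $H$ when both statistics exceed their critical values $x_1^*,x_2^*>0$. Its limiting significance level is
\[
\alpha=\lim\Prob\bigl(X(n_1)>x_1^*,\ X(n_2)>x_2^*\mid H\bigr),
\qquad n_1,n_2\to\infty,\quad \sqrt{n_1/n_2}\to c\in(0,1).
\]

Savelov \cite{Sav} found the asymptotics of $\alpha$ for large critical values. His proof starts from the limiting density obtained in \cite{ZSS}, which contains the Infeld (modified Bessel) function. He bounds this function by means of Weber's remainder estimates for Hankel functions. He then splits the domain of integration into a small rectangle and its complement, estimates the two parts separately, and lets the rectangle shrink at a suitable rate. The resulting relative error is $O(\ln x_1^*/x_1^*)$. Below, statements of \cite{Sav} are numbered as in the arXiv version.

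The proof given here uses neither the density from \cite{ZSS} nor any property of Bessel functions, and it does not split the domain. We work with the two Gaussian vectors given by the central limit theorem and keep the angle between them as a third variable. In suitable coordinates the exponent of their density is a linear function plus a nonnegative remainder. The linear part produces the asymptotic formula, and the rest is the mean of a quantity close to $1$; see (\ref{exact}).

The ingredients are classical. Moving the origin to the corner of the domain and using $1-R\le e^{-R}\le1$ for the quadratic remainder $R$ is Savage's method for the multivariate normal Mills ratio \cite{Savage}. Steck \cite{Steck} bounded that ratio by writing it as an expectation. Describing two Gaussian vectors by their lengths and the angle between them goes back to Fisher \cite{Fisher}. Integrating out the angle would give Poisson's integral for the Infeld function, and Lemma~\ref{lem} below is a one-term version of Watson's lemma for that integral (cf.\ \cite{Watson}), which we prove directly.

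We use the notation
\[
d=N-1,\qquad k=\frac N2-1,\qquad \beta=1-c^2,\qquad a=\sqrt{x_1^*},\qquad b=\sqrt{x_2^*},\qquad \rho=\frac ba,
\]
\[
\lambda_1=\frac{a(a-cb)}{\beta},\qquad
\lambda_2=\frac{b(b-ca)}{\beta},\qquad
\lambda_3=\frac{cab}{\beta}.
\]
Thus $d=2k+1$, and the condition $c<\rho<1/c$ says exactly that all the $\lambda_i$ are positive. Under this condition put
\begin{equation}\label{A}
A=\frac{\bigl(\frac{ab}{2c}\bigr)^{k}\,\beta^{3/2}}{\sqrt\pi\,\Gamma(\frac d2)\,(a-cb)(b-ca)}\,
\exp\Bigl(-\frac{a^2-2cab+b^2}{2\beta}\Bigr).
\end{equation}

Our first statement takes the place of the explicit estimates in \cite[Proposition~1]{Sav}. It has no auxiliary parameter and does not require the critical values to be large.

\begin{proposition}\label{prop}
If $N\ge3$ and $c<\rho<1/c$, then
\[
1-\frac1{\lambda_1}-\frac1{\lambda_2}-\frac{\lambda_3}{\lambda_1^2}-\frac{\lambda_3}{\lambda_2^2}-\frac{k(k+1)}{2\lambda_3}
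\ \le\ \frac{\alpha}{A}\ \le\
\Bigl(1+\frac d{2\lambda_1}\Bigr)^{k}\Bigl(1+\frac d{2\lambda_2}\Bigr)^{k}\Bigl(1+\frac d{2\lambda_3}\Bigr).
\]
\end{proposition}

This gives the main result, \cite[Theorem~2]{Sav}, with the logarithm removed from the error term and with $\rho$ allowed to vary.

\begin{theorem}\label{main}
Fix $N\ge3$ and $c\in(0,1)$. As $x_1^*\to\infty$, uniformly for $\rho$ in compact subsets of $(c,1/c)$,
\[
\alpha=\frac{(x_1^*)^{\frac N2-2}\bigl(\frac{\rho}{2c}\bigr)^{\frac N2-1}(1-c^2)^{\frac32}\,
e^{-\frac{x_1^*}{2(1-c^2)}(\rho^2-2c\rho+1)}}
{\sqrt\pi\,\Gamma(\frac{N-1}2)(\rho-c)(1-c\rho)}
\Bigl(1+O\Bigl(\frac1{x_1^*}\Bigr)\Bigr).
\]
\end{theorem}

Next we express $\alpha$ through the marginal levels $\alpha_i=\Prob(\chi^2_{N-1}>x_i^*)$, as in Theorem~3 and Corollary~1 of \cite{Sav}. Write $G=\Gamma(\frac{N-1}2)$ and $L_i=-\ln\alpha_i$.

\begin{theorem}\label{levels}
Let $N\ge3$, and let $x_1^*,x_2^*\to\infty$ with $\sqrt{L_2/L_1}$ equal to a constant $P\in(c,1/c)$. Then
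\[
\alpha\sim\frac{\beta^{3/2}\,P^{\frac N2-1}\,L_1^{\frac N2-2}\,Q^{-\frac1{2\beta}}}
{2c^{\frac N2-1}\sqrt\pi\,G\,(P-c)(1-cP)},
\]
where
\[
Q=\frac{P^{2(N-3)(1-c/P)}}{G^{\,4-2c(P+1/P)}}\;L_1^{(N-3)(2-c(P+1/P))}\;\alpha_1^{-2(P^2-2cP+1)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
If $N\ge3$ and $\alpha_1=\alpha_2\to0$, then
\[
\alpha\sim\frac{\beta^{3/2}\,G^{\frac{1-c}{1+c}}}{2c^{\frac N2-1}\sqrt\pi\,(1-c)^2}\;
L_1^{\frac N2-2-\frac{N-3}{1+c}}\;\alpha_1^{\frac2{1+c}}.
\]
\end{corollary}

\begin{remark}
In the arXiv version of \cite{Sav} the denominator of $Q$ is $G^{4(1-cP)}$. This agrees with ours when $P=1$ or $N\in\{3,5\}$. In the other cases it needs the correction made above: the level $\alpha$ is symmetric in $\alpha_1,\alpha_2$ by (\ref{gauss}) below, so the exponent of $G$ must be invariant under $P\mapsto1/P$. The discrepancy arises where Lemma~2 of \cite{Sav} is applied to the numbers $G\alpha_i$, whose logarithms have ratio $P^2$ only in the limit. We have not checked the journal version on this point.
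\end{remark}

The last statement is \cite[Theorem~4]{Sav}, again with the smaller error term. Here $Bes_d(t)=|B(t)|$, where $B$ is a standard Brownian motion in $\mathbb R^d$ started at the origin.

\begin{theorem}\label{bessel}
Let $d\ge2$ and $0<s_1<s_2$, and let $x_1,x_2\to\infty$ with the ratio $x_2/x_1\in(1,s_2/s_1)$ fixed. Put $c=\sqrt{s_1/s_2}$, $\rho=cx_2/x_1$ and $x_1^*=x_1^2/s_1$. Then
\begin{multline*}
\Prob\bigl(Bes_d(s_1)\ge x_1,\ Bes_d(s_2)\ge x_2\bigr)\\
=\frac{(x_1^*)^{\frac{d-3}2}\bigl(\frac{\rho}{2c}\bigr)^{\frac{d-1}2}(1-c^2)^{\frac32}\,
e^{-\frac{x_1^*}{2(1-c^2)}(\rho^2-2c\rho+1)}}
{\sqrt\pi\,\Gamma(\frac d2)(\rho-c)(1-c\rho)}
\Bigl(1+O\Bigl(\frac1{x_1^*}\Bigr)\Bigr).
\end{multline*}
\end{theorem}

\section{Proof of Proposition \ref{prop} and Theorem \ref{main}}

For any real $\kappa$, we let $y_+^{\kappa}$ denote $y^\kappa$ if $y>0$ and $0$ otherwise.

\begin{lemma}\label{lem}
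Let $k,z>0$, and let $\gamma$ have density $g^{k-1}e^{-g}/\Gamma(k)$, $g>0$. Then
\[
1-\frac{k(k+1)}z\ \le\ \E\Bigl(1-\frac\gamma z\Bigr)_+^{k-1}\ \le\ 1+\frac{2k+1}z .
\]
\end{lemma}

\begin{proof}
For $t\ge0$,
\[
1-(k+1)t\ \le\ (1-t)_+^{k-1}\ \le\ 1+t+t^2(1-t)_+^{k-1}.
\]
This is trivial for $t\ge1$. For $t<1$ it follows from $(1-t)^{k-1}\ge(1-t)^{k+1}\ge1-(k+1)t$ and $(1-t^2)(1-t)^{k-1}=(1+t)(1-t)^k\le1+t$. Put $t=\gamma/z$ and take means, using $\E\gamma=k$. Since $g^{k+1}e^{-g}\le\int_g^\infty y^{k+1}e^{-y}dy\le\Gamma(k+2)$, the mean of the last term is at most
\[
\frac{\Gamma(k+2)}{z^2\,\Gamma(k)}\int_0^z\Bigl(1-\frac gz\Bigr)^{k-1}dg=\frac{k+1}z.\qedhere
\]
\end{proof}

\noindent\textbf{The Gaussian limit.}
We recall the standard reduction. Under $H$, the vector $S_n$ with coordinates $(\nu_j(n)-np_j)/\sqrt{p_j}$ is a sum of $n$ independent identically distributed centred vectors. Their covariance matrix $(\delta_{ij}-\sqrt{p_ip_j})$ is the orthogonal projection onto a $d$-dimensional subspace, and $X(n)=|S_n|^2/n$. The central limit theorem, applied to the independent sums $S_{n_1}$ and $S_{n_2}-S_{n_1}$, gives
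\begin{equation}\label{gauss}
\alpha=\Prob(|\xi|>a,\ |\eta|>b),\qquad \eta=c\,\xi+\sqrt\beta\,\xi',
\end{equation}
where $\xi,\xi'$ are independent standard normal vectors in $\mathbb R^d$.

\medskip\noindent\textbf{An exact formula.}
By (\ref{gauss}), $\alpha$ is the integral over $|x|>1$, $|y|>1$ of the density of $(\xi/a,\eta/b)$. This density is $Ce^{-\Phi(x,y)}$, where $C=\bigl(\frac{ab}{2\pi\sqrt\beta}\bigr)^d$ and
\[
\Phi=\frac{a^2|x|^2-2cab\langle x,y\rangle+b^2|y|^2}{2\beta}
=\frac{\lambda_1|x|^2+\lambda_2|y|^2+\lambda_3|x-y|^2}2 .
\]
Let $\theta\in[0,\pi]$ be the angle between $x$ and $y$, and put
\[
u=|x|-1,\qquad v=|y|-1,\qquad h=(1+u)(1+v),\qquad w=h(1-\cos\theta).
\]
The domain becomes $u,v>0$, $0\le w\le 2h$. Since $|x-y|^2=(u-v)^2+2w$,
\[
\Phi=\frac{\lambda_1+\lambda_2}2+\lambda_1u+\lambda_2v+\lambda_3w+R,
\qquad R=\frac{\lambda_1u^2+\lambda_2v^2+\lambda_3(u-v)^2}2\ge0 .
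\]
Let $\sigma_j=2\pi^{j/2}/\Gamma(j/2)$ be the area of the unit sphere in $\mathbb R^j$. We pass to polar coordinates and use $dw=h\sin\theta\,d\theta$ and $(h\sin\theta)^2=w(2h-w)$. This turns $dx\,dy$ into
\[
\sigma_d\sigma_{d-1}\,h^{d-1}\sin^{d-2}\theta\;du\,dv\,d\theta
=2^{k-1}\sigma_d\sigma_{d-1}\,h^k\,w^{k-1}\Bigl(1-\frac w{2h}\Bigr)^{k-1}du\,dv\,dw .
\]
Up to the constant $\Gamma(k)/(\lambda_1\lambda_2\lambda_3^k)$, the factor $e^{-\lambda_1u}\,e^{-\lambda_2v}\,w^{k-1}e^{-\lambda_3w}$ is a product of three probability densities on $(0,\infty)$. So we regard $u,v,w$ as independent random variables: $u$ and $v$ are exponential with rates $\lambda_1$ and $\lambda_2$, and $\lambda_3w$ is distributed as $\gamma$ in Lemma~\ref{lem}. We obtain
\begin{equation}\label{exact}
\alpha=A\cdot\E\Bigl[\,h^k\,e^{-R}\Bigl(1-\frac w{2h}\Bigr)_+^{k-1}\Bigr].
\end{equation}
The constant in front is indeed (\ref{A}), because it is the product of
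\[
e^{-\frac{\lambda_1+\lambda_2}2}=e^{-\frac{a^2-2cab+b^2}{2\beta}},\qquad
\frac{2^{k-1}\sigma_d\sigma_{d-1}\Gamma(k)}{(2\pi)^d}=\frac{2^{-k}}{\sqrt\pi\,\Gamma(\frac d2)},\qquad
\frac{(ab)^d\beta^{-d/2}}{\lambda_1\lambda_2\lambda_3^k}=\frac{(ab/c)^k\beta^{3/2}}{(a-cb)(b-ca)}.
\]

\medskip\noindent\textbf{The bounds.}
Given $u$ and $v$, apply Lemma~\ref{lem} with $z=2\lambda_3h\ge2\lambda_3$. The conditional mean of the last factor in (\ref{exact}) lies between $1-k(k+1)/(2\lambda_3)$ and $1+d/(2\lambda_3)$. As $h\ge1$ and $1-R\le e^{-R}\le1$, it follows that
\[
1-\E R-\frac{k(k+1)}{2\lambda_3}\ \le\ \frac\alpha A\ \le\ \E(1+u)^k\cdot\E(1+v)^k\cdot\Bigl(1+\frac d{2\lambda_3}\Bigr).
\]
We have $\E u^n=n!/\lambda_1^n$ and $\E v^n=n!/\lambda_2^n$. Since $(u-v)^2\le u^2+v^2$,
\[
\E R\le\frac1{\lambda_1}+\frac1{\lambda_2}+\frac{\lambda_3}{\lambda_1^2}+\frac{\lambda_3}{\lambda_2^2}.
\]
With $n=\lceil k\rceil\le d/2$, the Lyapunov and Minkowski inequalities give
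\[
\bigl(\E(1+u)^k\bigr)^{1/k}\le1+(\E u^n)^{1/n}\le1+\frac d{2\lambda_1},
\]
and likewise for $v$. This proves Proposition~\ref{prop}.

For Theorem~\ref{main}, observe that
\[
(\lambda_1,\lambda_2,\lambda_3)=\frac{x_1^*}\beta\,\bigl(1-c\rho,\ \rho(\rho-c),\ c\rho\bigr).
\]
Hence both bounds in Proposition~\ref{prop} are $1+O(1/x_1^*)$, uniformly for $\rho$ in compact subsets of $(c,1/c)$. Substituting $b=\rho a$ in (\ref{A}) gives the stated leading term. \qed

\begin{remark}
Proposition~\ref{prop}, and with it all the other results, also holds for $N=2$, that is, for $d=1$ and $k=0$. In this case $w$ takes only the values $0$ and $2h$, and the same computation gives $\alpha=A\,\E[e^{-R}(1+e^{-2\lambda_3h})]$. The inequality $0\le e^{-2\lambda_3h}\le1/(2\lambda_3)$ then replaces Lemma~\ref{lem}.
\end{remark}

\section{Proof of Theorem \ref{levels}}

By l'H\^opital's rule,
\[
G\alpha_i=\int_{x_i^*/2}^\infty t^{\frac{N-3}2}e^{-t}dt\sim\Bigl(\frac{x_i^*}2\Bigr)^{\frac{N-3}2}e^{-x_i^*/2}.
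\]
Taking logarithms shows that $x_i^*\sim2L_i$, and therefore
\[
e^{x_i^*}\sim\frac{L_i^{N-3}}{(G\alpha_i)^2},\qquad x_i^*=2L_i+O(\ln L_i).
\]
Since $L_2=P^2L_1$, we get $\rho\to P$ and
\[
Pa-b=\frac{P^2x_1^*-x_2^*}{Pa+b}=O\Bigl(\frac{\ln L_1}{\sqrt{L_1}}\Bigr)\to0 .
\]
The identity
\[
a^2-2cab+b^2=(1-cP)\,x_1^*+\Bigl(1-\frac cP\Bigr)x_2^*+\frac cP\,(Pa-b)^2
\]
now yields
\[
e^{a^2-2cab+b^2}\sim
\Bigl(\frac{L_1^{N-3}}{(G\alpha_1)^2}\Bigr)^{1-cP}
\Bigl(\frac{L_2^{N-3}}{(G\alpha_2)^2}\Bigr)^{1-c/P}=Q,
\]
where the last equality uses $L_2=P^2L_1$ and $\alpha_2=\alpha_1^{P^2}$. Theorem~\ref{main} applies because it is uniform in $\rho$. Its exponential factor is asymptotic to $Q^{-1/(2\beta)}$, and in the remaining factors we may replace $x_1^*$ by $2L_1$ and $\rho$ by $P$. This proves Theorem~\ref{levels}. Corollary~\ref{cor} is the case $P=1$. \qed

\section{Proof of Theorem \ref{bessel}}

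The vectors $\xi=B(s_1)/\sqrt{s_1}$ and $\xi'=(B(s_2)-B(s_1))/\sqrt{s_2-s_1}$ are independent and standard normal, and $B(s_2)/\sqrt{s_2}=c\,\xi+\sqrt\beta\,\xi'$. So the probability in question equals (\ref{gauss}) with $N=d+1$, $a=x_1/\sqrt{s_1}$ and $b=x_2/\sqrt{s_2}$. Here $b/a=cx_2/x_1=\rho$, and the assumption $1<x_2/x_1<s_2/s_1$ is equivalent to $c<\rho<1/c$. The result follows from Theorem~\ref{main}. \qed

\end{document}
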